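\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]

\def\drm{\mathrm{d}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Ck{\mathfrak{C}}
\def\Rz{\mathcal{R}_0}
\def\Rm{\mathcal{R}_{\min}}
\def\Reff{\mathcal{R}_{\mathrm{eff}}}
\def\bmin{\beta_{\min}}
\def\CoA{\mathrm{CoA}}
\def\Copt{\mathcal{C}^{\mathrm{opt}}}
\def\Csh{C^{\mathrm{sh}}}
\def\Cfl{C^{\mathrm{fl}}}
\def\Cmax{C^{\max}}
\def\psh{\pi^{\mathrm{sh}}}
\def\pfl{\pi^{\mathrm{fl}}}
\def\eps{\varepsilon}

\begin{document}

\title{Contact rate epidemic control under unequal risks:\\ a Lorenz curve law for the cost of anarchy}
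\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Mean Field contact rate game of Elie, Hubert and Turinici when individuals differ in their cost of infection and in their convex cost of effort. The epidemic is a well-mixed SIR or SEIR model. It starts from a vanishing seed, declines under maximal effort, and runs over an infinite horizon without discounting, vaccine or hospital constraint. We prove that the worst ratio, over all effort costs, between the cost of a Nash equilibrium and the societal optimum is determined, within a factor smaller than $2$, by one point of the Lorenz curve of infection costs. For equal infection costs the ratio is less than $2$, and this constant is optimal. For unequal costs and when complete isolation is possible, the ratio is unbounded: the worst case is at least the inverse of the share of infection costs carried by an explicit fraction of least vulnerable individuals, and is asymptotic to it as this share vanishes. If infection costs differ by a factor at most $K$, the supremum over all parameters is $(0.2984\ldots+o(1))K$. In the limit where effort is cheap relative to infection, we compute the equilibrium costs for linear effort costs. In the same limit, fines and contact caps that ignore immune status cannot bring the cost below an explicit floor, whereas insuring the least vulnerable against infection attains the optimum.

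\medskip
\noindent\textbf{Mathematics Subject Classification.} 92D30, 91A16, 49N80

\medskip
\noindent\textbf{Keywords.} Epidemic control, SIR model, Mean Field Games, Price of anarchy, Heterogeneous population
\end{abstract}

\section*{Introduction}

During the COVID-19 pandemic, much of the reduction in social contacts was chosen by individuals rather than imposed on them. These individuals did not face the same danger, since the risk of a severe outcome differed by orders of magnitude between the young and the old. Each of them weighed a personal risk against a personal effort, while the epidemic was driven by the choices of all. We ask how much a society can lose by leaving these choices to individuals, and which instruments can recover the loss.

The natural framework is that of Mean Field Games \cite{LL,HMC}. Following the differential game of Reluga \cite{Reluga}, Elie, Hubert and Turinici \cite{EHT} let identical individuals control their contact rate in an SIR epidemic, and proved that an equilibrium exists. In their simulations, the equilibrium costs $1.055$ times the societal optimum. They also noticed that individuals start their efforts before a planner would, and obtain a lower peak. They left heterogeneous risks and the design of incentives for future work.

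The gap between equilibrium and optimum has since been computed numerically in many variants \cite{Cho,FJS}, including age-structured ones \cite{BGU}. Kim and Ghim \cite{KG} map it over the parameter plane for identical individuals on an infinite horizon. Equilibria with several risk groups are studied in \cite{Makris,KLP,BKST}, and incentives in \cite{ACDL}. On the analytical side, Toxvaerd \cite{Toxvaerd} and Rachel \cite{Rachel} describe the threshold behavior and the flattened curve produced by linear effort costs, and Rachel compares them with the planner's solution. Gans \cite{Gans} stresses that behavior holds the reproduction number near one, and Schnyder et al.\ \cite{SMYT} solve a game with quadratic costs. Proved bounds on the price of anarchy, in the sense of \cite{KP}, exist for epidemic games in which each individual makes a single choice \cite{BCHBH,ZK}. We know of none for the dynamic game. Finally, the literature on optimal control has shown the benefit of stopping at herd immunity \cite{BDPV} and of targeting by age \cite{ACWW}. Chikina and Pegden \cite{CP} observed numerically that reducing transmission among the young can increase mortality.

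We bound the cost of anarchy of the game of \cite{EHT} for any finite number of types with arbitrary convex effort costs. The horizon is infinite, the initial seed tends to zero, and maximal effort is assumed to make the epidemic decline. The bounds hold for every equilibrium, so uniqueness is not needed. If infection costs are equal, the cost of anarchy is less than $2$, and $2$ is optimal. If they are not, it is governed by their Lorenz curve $L$. For instance, when complete isolation is possible and the basic reproduction number is $\Rz$, its supremum over effort costs lies between
\[
\frac{1}{L(\theta)}\quad\text{and}\quad\frac{2}{L(\theta)},\qquad\text{where }\theta=\frac{1-1/\Rz}{1-e^{1-\Rz}},
\]
and it is asymptotic to the lower bound as $L(\theta)\to0$.

The mechanism is the lowering of the peak noticed in \cite{EHT}. When effort is cheap relative to infection, a planner lets a short wave build herd immunity among the least vulnerable, and shields the others meanwhile. At equilibrium the least vulnerable protect themselves too. The curve is then flat, and the vulnerable have to supply a larger part of the immunity. In this limit, we prove that fines and caps that ignore immune status cannot remove this part of the loss, because they leave the curve flat. Insuring the least vulnerable removes all of it.

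Section \ref{sec:model} presents the model, and Section \ref{sec:results} the results. They are evaluated on examples in Section \ref{sec:num} and extended to the SEIR model in Section \ref{sec:SEIR}. All proofs are in Section \ref{sec:maths}. Section \ref{sec:conclusion} discusses the limits of the analysis.

\section{Individual based modeling with unequal risks}\label{sec:model}

\subsection{The model}

The population consists of finitely many types $i=1,\dots,n$, in proportions $m_i>0$ with $\sum_i m_i=1$. A susceptible individual chooses a contact rate in
\[
\Bc:=\{b:[0,\infty)\to[\bmin,\beta_0],\ b\text{ measurable}\}.
\]
A \emph{profile} $\beta=(\beta_i)_i$ assigns an element of $\Bc$ to each type. Let $x_i(t)$ be the probability that an initially susceptible individual of type $i$ is still susceptible at time $t$. Given a seed $\iota\in(0,1)$ and a recovery rate $\gamma>0$, the epidemic follows
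\begin{equation}\label{sys:SIR}
\dot x_i=-\beta_ix_iI,\qquad S=(1-\iota)\sum_im_ix_i,\qquad \dot I=-\dot S-\gamma I,\qquad \dot R=\gamma I,
\end{equation}
with $x_i(0)=1$, $I(0)=\iota$ and $R(0)=0$. As in \cite{EHT}, transmission depends on the rates chosen by the susceptible individuals only. The final size is $Z:=R(\infty)$. We set
\[
\Rz:=\frac{\beta_0}{\gamma},\qquad \Rm:=\frac{\bmin}{\gamma},\qquad D:=\Rz-\Rm,\qquad H:=1-\frac1{\Rz}.
\]
Thus $H$ is the herd immunity threshold.

\subsection{Individual viewpoint: best response and equilibrium}

An individual of type $i$ pays $r_i>0$ upon infection. While susceptible, an individual using the rate $b$ also pays $c_i(b)$ per unit of time. If the profile $\beta$ generates the prevalence $I$, the expected cost of $b\in\Bc$ is
\begin{equation}\label{eq:cost}
\Ck_i(b,\beta):=\int_0^\infty\big(c_i(b(t))+r_ib(t)I(t)\big)\,e^{-\int_0^tbI\,\drm s}\,\drm t .
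\end{equation}
For one type, this is the criterion of \cite{EHT}, with the horizon sent to infinity. The following assumption is in force throughout.

\begin{ass}\label{ass}
We have $0\le\bmin<\gamma<\beta_0$. Each $c_i:[\bmin,\beta_0]\to[0,\infty)$ is continuous and convex, and vanishes at $\beta_0$ and nowhere else.
\end{ass}

\begin{defn}[Mean Field Nash equilibrium]
A profile $\beta^\star$ is an equilibrium if $\Ck_i(\beta_i^\star,\beta^\star)\le\Ck_i(b,\beta^\star)$ for all $i$ and all $b\in\Bc$.
\end{defn}

We always allow a type to be split into finitely many subtypes, which have the same costs but may use different rates. Statements on all profiles or all equilibria include those of every such splitting.

\subsection{Societal viewpoint: the cost of anarchy}

The societal cost and the societal optimum are
\[
\Cc(\beta):=\sum_im_i\Ck_i(\beta_i,\beta),\qquad \Copt:=\inf_\beta\Cc(\beta).
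\]
We rank individuals on $(0,1)$ by increasing infection cost, and denote by $r(u)$ the cost at rank $u$. Its mean and its Lorenz curve are
\[
\bar r:=\int_0^1r(u)\,\drm u,\qquad L(u):=\frac1{\bar r}\int_0^ur(w)\,\drm w .
\]

\begin{defn}[Cost of anarchy]
The cost of anarchy of a population is
\[
\CoA:=\limsup_{\iota\to0}\ \sup_{\beta^\star\text{ equilibrium}}\frac{\Cc(\beta^\star)}{\Copt}.
\]
For fixed $\bmin,\beta_0,\gamma$, we denote by $\overline{\CoA}(r)$ its supremum over all populations whose ranked infection costs are $r(\cdot)$, that is, over all effort costs.
\end{defn}

\section{Mean Field Nash equilibrium and cost of anarchy}\label{sec:results}

\subsection{Existence and the Lorenz curve law}

We first extend the existence theorem of \cite{EHT} to our setting.

\begin{thm}\label{thm:exist}
Under Assumption \ref{ass}, an equilibrium exists for every $\iota\in(0,1)$.
\end{thm}

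In an epidemic of final size $H$, the probability of infection of any individual lies between
\[
a_-:=1-e^{-\Rm H}\qquad\text{and}\qquad a_+:=1-e^{-\Rz H}=1-e^{1-\Rz}.
\]
We have $a_-<H<a_+$, since $\Rm<1$ and $e^{\Rz-1}>\Rz$. Define $\theta\in(0,1)$ by $\theta a_++(1-\theta)a_-=H$. The \emph{shielding allocation} gives rank $u$ the probability of infection $\psh(u):=a_+$ if $u\le\theta$, and $\psh(u):=a_-$ otherwise. We set
\[
\Csh:=\int_0^1r\,\psh\,\drm u,\qquad \Cmax:=a_+\bar r,\qquad
\Lambda:=\frac{\Csh}{\Cmax}=\frac{a_-}{a_+}+\Big(1-\frac{a_-}{a_+}\Big)L(\theta).
\]
When $\bmin=0$, we simply have $\theta=H/a_+$ and $\Lambda=L(\theta)$. Finally, let $z>0$ solve $z=1-e^{-\Rz z}$. It is the final size without effort. The main result is the following.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass},
\begin{equation}\label{eq:main}
\frac1\Lambda\ \le\ \overline{\CoA}(r)\ \le\ \frac1\Lambda\,\min\Big\{\frac z{a_+},\ 1+A\Lambda^{1/3}\Big\},
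\end{equation}
where $z/a_+<2$ and $A$ is a continuous function of $\Rz\in(1,\infty)$ alone.
\end{thm}

\begin{cor}\label{cor}
Under Assumption \ref{ass}, the following holds.
\begin{enumerate}[label=$(\roman*)$]
\item If all types have the same infection cost, then $\CoA\le z/H<2$. The constant $2$ is approached by populations of identical individuals as $\Rz\downarrow1$.
\item The supremum of $\CoA$ over all $\bmin$, $\beta_0$ and all populations with $\max_ir_i\le K\min_ir_i$ is $\omega^\star K+O(K^{2/3})$ as $K\to\infty$, where
\[
\omega^\star:=\max_{s>0}\Big\{\frac{1-e^{-s}}s-e^{-s}\Big\}=0.2984\ldots
\]
\end{enumerate}
\end{cor}

The growth in $(ii)$ requires that almost complete isolation be possible. For fixed $\bmin>0$ and $\beta_0$, \eqref{eq:main} gives $\CoA\le z/a_-$. The constant $\omega^\star$ also appears in a different problem, as the largest overshoot of an uncontrolled SIR epidemic \cite{NFOL}.

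\subsection{The high stakes limit}

We now fix a population, replace each $c_i$ by $\eps c_i$, and let $\eps\to0$. Up to a change of unit, this multiplies all infection costs by $1/\eps$. Limits and error terms in this \emph{high stakes limit} are uniform over $\iota\in(0,\eps]$ and over equilibria.

A second allocation is needed. Suppose that individuals move from $\bmin$ to $\beta_0$ in order of rank, just fast enough to keep the effective reproduction number equal to one. When a fraction $\rho\in[0,H]$ has recovered, the ranks that have moved are those below
\[
q(\rho):=1-\frac{\Rz}{D}(H-\rho)\,e^{\Rm\rho}.
\]
As $\Rm H<1$, the function $q$ increases from $q(0)=(1-\Rm)/D>0$ to $q(H)=1$. We define the \emph{flat allocation} and its cost by
\[
\sigma(u):=\min\{\rho\in[0,H]:q(\rho)\ge u\},\qquad \pfl(u):=1-e^{-\Rz H+D\sigma(u)},\qquad \Cfl:=\int_0^1r\,\pfl\,\drm u .
\]
We check in Section \ref{sec:lower} that $\Csh\le\Cfl<\Cmax$, and that $\Csh<\Cfl$ unless $r$ is constant on $(q(0),1)$.

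\begin{thm}\label{thm:high}
Under Assumption \ref{ass}, in the high stakes limit:
\begin{enumerate}[label=$(\roman*)$]
\item $\Copt\to\Csh$;
\item every equilibrium satisfies $\sup_tI(t)=O(\eps)$, $Z=H+O(\sqrt\eps)$ and
\[
\Cfl-O(\eps)\le\Cc(\beta^\star)\le\Cmax+O(\sqrt\eps).
\]
\end{enumerate}
\end{thm}

Hence, for \emph{every} choice of effort costs, the cost of anarchy is asymptotically at least $\Cfl/\Csh$. For linear costs its limit is explicit, which shows that neither bound in $(ii)$ can be improved.

\begin{thm}\label{thm:linear}
Under Assumption \ref{ass}, let $c_i(b)=\kappa_i(\beta_0-b)$. Number the types so that $\zeta_i:=r_i/\kappa_i$ is nondecreasing, and set $u_i:=m_1+\dots+m_i$ and $\zeta_0=u_0=0$. In the high stakes limit,
\begin{equation}\label{eq:linear}
\Ck_i(\beta_i^\star,\beta^\star)\longrightarrow\kappa_i\sum_{k=1}^i(\zeta_k-\zeta_{k-1})\,\pfl(u_{k-1}).
\end{equation}
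For given $r(\cdot)$, every number in $(\Cfl,\Cmax]$ is the limit of $\Cc(\beta^\star)$ for some population with linear costs. The value $\Cmax$ is obtained for $\kappa_i=r_i$.
\end{thm}

Formula \eqref{eq:linear} has the form of the envelope formula of auction theory \cite{Myerson}. As in a war of attrition \cite{BK}, individuals compete by waiting, here for the chance to resume their contacts last.

\subsection{Incentives}

A \emph{restriction policy} gives each type a measurable cap $\bar\beta_i(t)\in[\bmin,\beta_0]$ on its rate and a fine $\phi_i(t,b)\ge0$. The fine is measurable in $t$, and continuous and nondecreasing in $b$. The policy may target types freely, but it ignores immune status. An individual who is no longer susceptible therefore pays
\[
e_i(t):=\min_{b\le\bar\beta_i(t)}\{\eps c_i(b)+\phi_i(t,b)\}
\]
per unit of time. This amount is unavoidable, so a susceptible individual minimizes \eqref{eq:cost} with the running cost
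\begin{equation}\label{eq:g}
g_i(t,b):=\eps c_i(b)+\phi_i(t,b)-e_i(t)\ \text{ if }b\le\bar\beta_i(t),\qquad g_i(t,b):=+\infty\ \text{ otherwise}.
\end{equation}

\emph{Insuring} an individual means refunding the cost of infection, so that the individual acts as if $r_i=0$. Under both instruments the outcome is evaluated by $\Cc$, with the true costs $r_i$ and $\eps c_i$. Fines and refunds are thus treated as transfers. The effort imposed on immune individuals is not counted, which favors restrictions.

\begin{thm}\label{thm:policy}
Under Assumption \ref{ass}, in the high stakes limit:
\begin{enumerate}[label=$(\roman*)$]
\item every equilibrium $\beta$ under a restriction policy satisfies $\Cc(\beta)\ge\Cfl-O(\eps)$, uniformly over policies;
\item if the ranks below $\theta+\eps^{1/3}$ are insured and nothing else is done, then equilibria exist, and all of them satisfy $\Cc(\beta)\le\Csh+O(\eps^{1/6})$.
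\end{enumerate}
\end{thm}

The proofs of all these results are given in Section \ref{sec:maths}.

\section{Numerical illustration}\label{sec:num}

We take $\gamma=0.1$ and $\beta_0=0.2$ as in \cite{EHT}, so that $H=0.5$, $a_+\approx0.632$ and $z\approx0.797$. We use either their value $\bmin=0.05$ or $\bmin=0$. A fraction $\theta$ of the population has infection cost $1$, and the rest has cost $K$. Table \ref{tab} evaluates the formulas of Section \ref{sec:results}; it involves no simulation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c||c|c|c||c|}
\hline
$\bmin$ & $1-\theta$ & $K$ & $\Cfl/\Csh$ & common linear cost & $1/\Lambda$ & $z/(a_+\Lambda)$\\
\hline
either & -- & $1$ & $1.00$ & $1.26$ & $1.26$ & $1.59$\\
$0.05$ & $0.32$ & $10$ & $1.27$ & $1.65$ & $2.16$ & $2.72$\\
$0.05$ & $0.32$ & $100$ & $1.45$ & $1.90$ & $2.75$ & $3.47$\\
$0$ & $0.21$ & $10$ & $1.69$ & $2.55$ & $3.64$ & $4.59$\\
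$0$ & $0.21$ & $100$ & $8.56$ & $15.4$ & $27.4$ & $34.6$\\
\hline
\end{tabular}
\caption{The middle block gives the cost of anarchy in the high stakes limit: its infimum over effort costs, its value when both types have the same linear cost, and its maximum. The last column is an upper bound valid at all stakes.}
\label{tab}
\end{table}

For $\bmin=0$, the planner spares almost all vulnerable individuals in the limit. At equilibrium about $18\%$ of them at least are infected, whatever the effort costs and the restrictions (see the proof of Lemma \ref{lem:lower}). With a common linear cost, \eqref{eq:linear} shows that the least vulnerable pay $a_+$ at equilibrium, exactly as in the shielding allocation. As a group they gain nothing from their efforts, and the whole loss falls on the vulnerable.

\section{The SEIR model}\label{sec:SEIR}

With a latent phase of mean duration $1/\alpha$, the equation for $I$ in \eqref{sys:SIR} is replaced by
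\[
\dot E=-\dot S-\alpha E,\qquad \dot I=\alpha E-\gamma I,\qquad E(0)=0,
\]
and the costs are unchanged. The latent phase affects none of the quantities $\Lambda$, $\Csh$, $\Cfl$, $\Cmax$, $z$ and $\omega^\star$.

\begin{thm}\label{thm:SEIR}
Fix $\alpha,\gamma>0$. All the results of Section \ref{sec:results} hold for the SEIR model, with $A$ and the error terms also depending on $\gamma/\alpha$. In Theorem \ref{thm:high}, $\sup_t(E+I)(t)=O(\eps)$.
\end{thm}

\section{Mathematical details}\label{sec:maths}

We treat both models together, which proves Theorem \ref{thm:SEIR} along the way. In the SIR model, $E\equiv0$ and $1/\alpha=0$. We write $r_{\max}:=\max_ir_i$. The letter $M$ denotes a constant that may change from line to line. It never depends on $\eps$, on $\iota$, on the profile, on the policy or on the splitting of types.

\subsection{The stage of the epidemic}

Fix a profile, and set
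\[
J:=E+I=1-S-R,\qquad \Reff:=-\frac{\dot S}{\gamma I},\qquad \ell:=\frac1\gamma+\frac1\alpha .
\]
Integrating the equations gives $\int_0^\infty J\,\drm t\le\ell$. Since $J$ is Lipschitz, $J(t)\to0$. Moreover,
\begin{equation}\label{eq:time}
\text{the set }\{t:J(t)\ge\delta\}\text{ has measure at most }\ell/\delta .
\end{equation}
As $I>0$, we can use $\rho=R(t)$ as a clock, as in \cite{KM}. We call $\rho\in[0,Z]$ the \emph{stage}, with $\rho=Z$ corresponding to $t=\infty$. We write $f[\rho]$ for the value of $f$ at stage $\rho$, and $f'$ for its derivative in $\rho$. Since $\Reff\le\Rz S\le\Rz(1-\rho)$,
\begin{equation}\label{eq:stage}
x_i'=-\frac{\beta_i}{\gamma}x_i,\qquad J'=\Reff-1\le\Rz(H-\rho).
\end{equation}
An individual who makes no effort is infected with probability $1-e^{-\Rz Z}$. Hence every equilibrium satisfies
\begin{equation}\label{eq:noeffort}
\Ck_i(\beta_i^\star,\beta^\star)\le r_i\big(1-e^{-\Rz Z}\big).
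\end{equation}

\begin{lem}\label{lem:epi}
The following holds for every profile.
\begin{enumerate}[label=$(\alph*)$]
\item $W:=J+\frac{\Rz}2(R-H)^2$ is nonincreasing. If $H\le\rho\le Z$, then $Z-\rho\le\sqrt{2J[\rho]}$.
\item If $\frac1t\int_0^t\beta_i\,\drm s\to\beta_0$ for all $i$, then $Z\ge H$. This is the case if $\Cc(\beta)<\infty$.
\item There are $\mu,M>0$, depending only on $\gamma,\alpha,\bmin$, such that if $\eta\ge0$ and $-\dot S\le\bmin I+\eta$ on $[s,t]$, then $J(t)\le M(J(s)e^{-\mu(t-s)}+\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
$(a)$ By \eqref{eq:stage}, $W'\le0$. As $J[Z]=0$, we get
\[
(Z-\rho)^2\le(Z-H)^2-(\rho-H)^2\le2J[\rho]/\Rz\le 2J[\rho].
\]

For $(b)$ and $(c)$ we use $U:=E+kI$, which in the SEIR model satisfies
\[
\dot U=-\dot S+(k-1)\alpha E-k\gamma I .
\]
In the SIR model we take $k=1$ below and omit the term in $E$.

$(b)$ Suppose that $Z<H$, that is, $\Rz S(\infty)>1$. Take $1<k<\Rz S(\infty)$ and let $d:=\sum_im_i(\beta_0-\beta_i)$. Then $-\dot S\ge(\beta_0S(\infty)-d)I$, so that $\dot U\ge(\lambda-d)U$ for some $\lambda>0$. As $\int_0^td\,\drm s=o(t)$, $U$ is unbounded, which is absurd.

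If $\Cc(\beta)<\infty$, then $\int_0^\infty c_i(\beta_i)\,\drm t<\infty$, because $x_i\ge e^{-\Rz}$. Jensen's inequality gives $c_i(\frac1t\int_0^t\beta_i\,\drm s)\to0$, and the averages tend to $\beta_0$ by Assumption \ref{ass}.

$(c)$ Take $\Rm<k<1$. Then $\dot U\le\eta-\mu U$ for some $\mu>0$, and $kJ\le U\le J$.
\end{proof}

\subsection{Best responses and existence of an equilibrium}

Fix a profile and an individual with infection cost $r_i\ge0$. Let the running cost $g(t,b)$ be $c_i(b)$, $\eps c_i(b)$ or \eqref{eq:g}. In all cases $\min_bg(t,b)=0$. The function
\[
h(t,p):=\min_{b\in[\bmin,\beta_0]}\{g(t,b)+pb\}
\]
is therefore $\beta_0$-Lipschitz in $p$, with $0\le h(t,p)\le\beta_0p$ for $p\ge0$. It is measurable in $t$ and measurable minimizers exist, by the measurable maximum theorem \cite[Theorem 18.19]{AB}.

\begin{lem}\label{lem:BR}
The equation $\dot v=h(t,vI)$, $v(\infty)=r_i$, has a unique solution. It is nondecreasing, and
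\begin{equation}\label{eq:v}
r_ie^{-\Rz(Z-R(t))}\le v(t)\le r_i .
\end{equation}
The minimal cost of the individual is $r_i-v(0)$. A rate $b\in\Bc$ is optimal if and only if $b(t)$ attains the minimum defining $h(t,v(t)I(t))$ for almost every $t$. If $r_i>0$ and $g$ is $\eps c_i$ or \eqref{eq:g}, an optimal rate satisfies
\begin{equation}\label{eq:excess}
(b-\bmin)I\le\eps\,e^{\Rz}c_i(\bmin)/r_i\quad\text{a.e.}
\end{equation}
\end{lem}

\begin{proof}
In the stage variable, the equation reads $v'=h(t,vI)/(\gamma I)$ on $[0,Z]$. The right-hand side is $\Rz$-Lipschitz in $v$, and lies in $[0,\Rz v]$ for $v\ge0$. This gives existence, uniqueness, monotonicity and \eqref{eq:v}.

For $b\in\Bc$, let $x=\exp(-\int_0^\cdot bI\,\drm s)$. Integrating the derivative of $x(r_i-v)$ over $[0,\infty)$, we obtain
\[
\int_0^\infty x\,\big(g(t,b)+r_ibI\big)\,\drm t=r_i-v(0)+\int_0^\infty x\,\big(g(t,b)+bvI-h(t,vI)\big)\,\drm t .
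\]
The last integrand is nonnegative, which gives the minimal cost and the optimal rates.

Comparing an optimal rate with $\bmin$ yields $(b-\bmin)vI\le g(t,\bmin)$. We have $g(t,\bmin)\le\eps c_i(\bmin)$; for \eqref{eq:g}, this is because $e_i(t)\ge\phi_i(t,\bmin)$. Now \eqref{eq:excess} follows from \eqref{eq:v}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
We allow $r_i=0$, in view of Theorem \ref{thm:policy}, and write $h_i(p)$ for the function $h$ associated with $c_i$. The set $\Bc^n$ is convex, compact and metrizable in the weak-$*$ topology of $L^\infty$. The trajectories are uniformly Lipschitz and solve equations that are affine in $\beta$. By the Arzel\`a--Ascoli theorem and uniqueness, they depend continuously on $\beta$, locally uniformly in time.

Fix $T<\infty$. Given $\beta$, let $v_i$ equal $r_i$ on $[T,\infty)$ and solve $\dot v_i=h_i(v_iI)$ on $[0,T]$. It also depends continuously on $\beta$. Let $\mathcal T(\beta)$ be the set of $b\in\Bc^n$ such that
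\begin{equation}\label{eq:closed}
\int_0^t\big(c_i(b_i)+b_iv_iI-h_i(v_iI)\big)\,\drm s\le0\qquad\text{for all $i$ and $t$}.
\end{equation}
This says that $b_i$ attains the minimum in $h_i(v_iI)$ almost everywhere. The set $\mathcal T(\beta)$ is nonempty and convex. The graph of $\mathcal T$ is closed, because $b\mapsto\int_0^tc_i(b)\,\drm s$ is weakly lower semicontinuous. By the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}, such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point $\beta^T$. We mark the associated quantities with a superscript $T$.

Along a sequence $T\to\infty$, we have $\beta^T\to\beta$, and the uniformly Lipschitz functions $v_i^T\in[0,r_i]$ converge locally uniformly to some $v_i$. In the limit, $\dot v_i=h_i(v_iI)$ on $[0,\infty)$, and \eqref{eq:closed} holds with $b=\beta$. By Lemma \ref{lem:BR}, it only remains to prove that $v_i(\infty)=r_i$.

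We have $c_i(\beta_i)\le h_i(v_iI)\le\beta_0r_iI\to0$, so $\beta_i\to\beta_0$ outside a null set of times. Lemma \ref{lem:epi}$(b)$ gives $Z\ge H$. By Lemma \ref{lem:epi}$(a)$, $\frac{\Rz}2(Z^T-H)^2\le W^T(t)$ for every $t$. Letting $T\to\infty$ and then $t\to\infty$ gives $\limsup|Z^T-H|\le Z-H$, hence $\limsup Z^T\le Z$. Finally, $v_i^T(t)\ge r_ie^{-\Rz(Z^T-R^T(t))}$ as in \eqref{eq:v}. Therefore $v_i(t)\ge r_ie^{-\Rz(Z-R(t))}$, which tends to $r_i$.
\end{proof}

\subsection{Two lower bounds on the societal cost}\label{sec:lower}

For $\rho\in[0,H]$, set
\[
\hat x_u(\rho):=\exp\big(-\Rm\rho-D(\rho-\sigma(u))_+\big),
\]
so that $\pfl(u)=1-\hat x_u(H)$. The ranks with $\sigma(u)>\rho$ are those above $q(\rho)$. Hence $\hat X:=\int_0^1\hat x_u\,\drm u$ solves
\[
\hat X'=-\Rz\hat X+D(1-q(\rho))e^{-\Rm\rho}=-\Rz\hat X+\Rz(H-\rho),\qquad \hat X(0)=1 .
\]
The solution is $\hat X(\rho)=1-\rho$. In particular, $\int_0^1\pfl=H=\int_0^1\psh$.

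On $(0,1)$ we have $a_-<\pfl\le a_+$, with $\pfl<a_+$ above $q(0)$. So $\int_u^1(\pfl-\psh)$ is nonnegative, and it is positive for $q(0)<u<1$. We will use repeatedly that
\begin{equation}\label{eq:layer}
r\text{ is a positive combination of indicators of intervals }(u,1)\text{, with total weight }r_{\max}.
\end{equation}
This proves the comparisons between $\Csh$, $\Cfl$ and $\Cmax$ stated before Theorem \ref{thm:high}.

\begin{lem}\label{lem:lower}
Every profile satisfies
\[
\Cc(\beta)\ge\Csh-r_{\max}\,\iota\qquad\text{and}\qquad\Cc(\beta)\ge\Cfl-r_{\max}\big(\iota+\sup J\big).
\]
\end{lem}

\begin{proof}
We may assume $\Cc(\beta)<\infty$, so that $Z\ge H$. Let $x_u$ be the function $x_i$ of the type at rank $u$, and let $\pi(u):=1-x_u[H]\in[a_-,a_+]$. Then $\Cc(\beta)\ge\int_0^1r\pi$. The function $X:=\int_0^1x_u\,\drm u$ satisfies $X=S+\iota X$, whence
\begin{equation}\label{eq:X}
1-\rho-J[\rho]\le X[\rho]\le1-\rho-J[\rho]+\iota .
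\end{equation}
By \eqref{eq:layer}, it suffices to bound $\int_u^1\pi$ from below for each $u\in[0,1)$.

If $u\ge\theta$, then $\int_u^1\pi\ge(1-u)a_-=\int_u^1\psh$. If $u<\theta$, then \eqref{eq:X} gives $\int_u^1\pi\ge H-\iota-ua_+=\int_u^1\psh-\iota$. This proves the first bound.

For the second, let $\rho=\sigma(u)$. For $w>u$ we have $x_w[\rho]\le e^{-\Rm\rho}=\hat x_w(\rho)$. With \eqref{eq:X}, this gives
\[
\int_0^ux_w[\rho]\,\drm w\ge\int_0^u\hat x_w(\rho)\,\drm w-\sup J .
\]
For $w<u$, the function $\hat x_w$ decays on $[\rho,H]$ at the rate $\Rz$, and $x_w$ cannot decay faster. So the same inequality holds at stage $H$. Subtracting it from $X[H]\le\hat X(H)+\iota$, we obtain $\int_u^1\pi\ge\int_u^1\pfl-\iota-\sup J$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:high} and \ref{thm:policy}}

\begin{proof}[Proof of Theorems \ref{thm:high}$(ii)$ and \ref{thm:policy}$(i)$]
Consider an equilibrium, with or without restrictions. Summing \eqref{eq:excess} over types gives $-\dot S\le\bmin I+M\eps$. As $\iota\le\eps$, Lemma \ref{lem:epi}$(c)$ yields $\sup J\le M\eps$. Lemma \ref{lem:lower} then gives $\Cc\ge\Cfl-M\eps$.

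Without restrictions, the cost is finite by \eqref{eq:noeffort}. Lemma \ref{lem:epi}$(a)$--$(b)$ gives $H\le Z\le H+M\sqrt\eps$, and \eqref{eq:noeffort} gives $\Cc\le\Cmax+M\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:policy}$(ii)$ and \ref{thm:high}$(i)$]
Let $\delta:=\eps^{1/3}$, with $\eps$ so small that $\delta<\min(H,1-\theta)$. Equilibria of the insured game exist by the proof of Theorem \ref{thm:exist}. In any of them the insured use $\beta_0$ and the societal cost is finite, so $Z\ge H$. By \eqref{eq:X},
\[
J[\rho]\ge f(\rho):=1-\rho-(\theta+\delta)e^{-\Rz\rho}-(1-\theta-\delta)e^{-\Rm\rho}.
\]
The function $f$ is concave, with $f(0)=0$ and $f(H)=\delta(a_+-a_-)$. Hence $J\ge\delta^2(a_+-a_-)$ on the stages $[\delta,H]$. By \eqref{eq:time}, these stages last at most $M\delta^{-2}$ units of time.

By \eqref{eq:excess}, an uninsured type therefore satisfies
\[
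-\log x_i[H]\le\Rz\delta+\Rm H+M\eps\delta^{-2}\le\Rm H+M\delta .
\]
Then \eqref{eq:X} gives $J[H]\le f(H)+M\delta+\iota\le M\delta$, and Lemma \ref{lem:epi}$(a)$ gives $Z\le H+M\sqrt\delta$.

The true cost of an insured individual is thus at most $r_i(a_++M\sqrt\delta)$. An uninsured individual could use $\bmin$ on the stages $[\delta,H]$ and $\beta_0$ otherwise, and so pays at most $r_i(a_-+M\sqrt\delta)+M\eps\delta^{-2}$. Summing over ranks gives $\Cc\le\Csh+M\sqrt\delta$, which is Theorem \ref{thm:policy}$(ii)$.

The planner can use this profile. Together with Lemma \ref{lem:lower}, this proves $\Copt\to\Csh$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

Consider an equilibrium, and let $v_i$ be given by Lemma \ref{lem:BR}. Set $y:=I/\eps$, $\nu_i:=v_i/\kappa_i$ and $p_i:=\nu_iy$. The lemma states that, almost everywhere,
\begin{gather}
\beta_i=\beta_0\ \text{ if }p_i<1,\qquad \beta_i=\bmin\ \text{ if }p_i>1,\label{eq:bang}\\
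\nu_i'=\Rm\nu_i+D\min(\nu_i,1/y),\qquad \nu_i[Z]=\zeta_i,\label{eq:nu}
\end{gather}
and that type $i$ pays $\kappa_i(\zeta_i-\nu_i(0))$.

Types or subtypes with the same $\zeta_i$ have the same $\nu_i$. We merge them by averaging their functions $x_i$. The merged rate is a weighted average of their rates, so \eqref{eq:bang} is preserved, and the sum in \eqref{eq:linear} is unchanged. We may thus assume $\zeta_1<\dots<\zeta_n$. With $\nu_0:=0$, \eqref{eq:nu} and Gronwall's lemma give
\begin{equation}\label{eq:gap}
\nu_i-\nu_{i-1}\ge(\zeta_i-\zeta_{i-1})e^{-\Rz}>0 .
\end{equation}

The next estimate will force $y$ to stay near the indifference level $1/\nu_k$ of one type. In the SEIR model, it excludes persistent oscillations around that level.

\begin{lem}\label{lem:osc}
Let $\chi(p)=(1-p)_+$ or $\chi(p)=(p-1)_+$. For every $k$ and every compact interval $\Gamma\subset[0,Z)$,
\[
\Big|\int_\Gamma\chi(p_k)(\Reff-1)\,\drm\rho\Big|\le M\eps .
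\]
\end{lem}

\begin{proof}
We have $(\Reff-1)\,\drm\rho=\dot J\,\drm t$ and
\begin{equation}\label{eq:second}
\frac{\dot J}{\eps}=\gamma\ell\,\dot y+\frac{\ddot y}{\alpha}=(1-\iota)\sum_im_ix_i\beta_iy-\gamma y ,
\end{equation}
where the term in $\ddot y$ is absent in the SIR model. It suffices to bound $\int\chi(p_k)\dot y\,\drm t$ and $\int\chi(p_k)\ddot y\,\drm t$ uniformly over time intervals. By Theorem \ref{thm:high}, $y\le M$. The functions $x_i$, $\nu_i$ and $1/\nu_i$ are monotone and bounded by $M$.

If $\Psi$ is a primitive of $\chi$, then
\[
\chi(p_k)\dot y=\frac1{\nu_k}\frac{\drm}{\drm t}\Psi(p_k)-\chi(p_k)\,y\,\frac{\dot\nu_k}{\nu_k}.
\]
Both terms have bounded integrals, the first by an integration by parts. This settles the SIR case.

In the SEIR case, $\dot y=(\alpha E-\gamma I)/\eps$ is also bounded. Let $G$ be the locally Lipschitz function with $G(0)=0$ whose derivative is $\beta_0p$ for $p<1$ and $\bmin p$ for $p>1$. Since $\dot p_i=0$ almost everywhere on $\{p_i=1\}$, \eqref{eq:bang} gives $\frac{\drm}{\drm t}G(p_i)=\beta_ip_i\dot p_i$ almost everywhere. Therefore
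\[
x_i\beta_iy\dot y=\frac{x_i}{\nu_i^2}\frac{\drm}{\drm t}G(p_i)-x_i\beta_iy^2\frac{\dot\nu_i}{\nu_i},
\]
which has bounded integrals for the same reason as above. Multiplying the second equality of \eqref{eq:second} by $\dot y$ and integrating, we deduce that $\int_0^\infty\dot y^2\,\drm t\le M$. A last integration by parts gives
\[
\Big|\int\chi(p_k)\ddot y\,\drm t\Big|\le M+\int|\dot y|\,\big(\nu_k|\dot y|+y\dot\nu_k\big)\,\drm t\le M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Take any sequence of equilibria with $\eps\to0$ and $\iota\le\eps$. As functions of $\rho\in[0,H]$, the $x_i$ and $\nu_i$ are uniformly Lipschitz. Along a subsequence, they converge uniformly to limits $\bar x_i$ and $\bar\nu_i$. By Theorem \ref{thm:high}, $\sum_im_i\bar x_i=1-\rho$ and $\bar\nu_i(H)=\zeta_i$. We show that $\bar\nu_i(0)$ does not depend on the subsequence.

\emph{Step 1: the order of reopening.} For $0\le k\le n$, set
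\[
Q_k:=\Rz\sum_{i\le k}m_i\bar x_i+\Rm\sum_{i>k}m_i\bar x_i .
\]
Then $Q_0<Q_1<\dots<Q_n=\Rz(1-\rho)$ and $Q_0<1$. By \eqref{eq:bang} and \eqref{eq:gap}, $\beta_1\ge\beta_i$ for all $i$, so that $-S'\le\beta_1/\gamma=-(\log x_1)'$. In the limit, $\rho+\log\bar x_1$ is nonincreasing. Hence $Q_k$ is strictly decreasing for $k\ge1$. Define
\[
\rho_k:=\min\{\rho\in[0,H]:Q_k(\rho)\le1\}.
\]
Then $0=\rho_0\le\dots\le\rho_n=H$, and $Q_{k-1}<1<Q_k$ on $(\rho_{k-1},\rho_k)$.

\emph{Step 2: type $k$ is asymptotically indifferent on $(\rho_{k-1},\rho_k)$.} Let $\Gamma$ be a compact subinterval. Where $p_k<1$, all types $i\le k$ use $\beta_0$, so $\Reff\ge Q_k-o(1)$. Where $p_k>1$, all types $i\ge k$ use $\bmin$, so $\Reff\le Q_{k-1}+o(1)$. On each of these two subsets of $\Gamma$, $\Reff-1$ thus has a constant sign and stays away from zero. Lemma \ref{lem:osc} gives $\int_\Gamma|p_k-1|\,\drm\rho\to0$. So $1/y\to\bar\nu_k$ in measure on $(\rho_{k-1},\rho_k)$.

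\emph{Step 3: identification of the limit.} By Step 2, \eqref{eq:bang} and \eqref{eq:gap}, the types $i>k$ use $\bmin$ on $[0,\rho_k]$, outside a set of stages of vanishing measure. Thus $\bar x_i=e^{-\Rm\rho}$ there, and
\[
Q_k-1=\Rz(H-\rho)-D(1-u_k)e^{-\Rm\rho}=De^{-\Rm\rho}\big(u_k-q(\rho)\big)\qquad\text{on }[0,\rho_k].
\]
It follows that $\rho_k=\sigma(u_k)$. Passing to the limit in \eqref{eq:nu} gives $\bar\nu_i'=\Rm\bar\nu_i+D\bar\nu_{\min(i,k)}$ on $(\rho_{k-1},\rho_k)$. Hence $\bar\nu_i-\bar\nu_{i-1}$ grows at the exponential rate $\Rm$ before $\rho_{i-1}$, and at the rate $\Rz$ afterwards. Consequently,
\[
\bar\nu_i(0)-\bar\nu_{i-1}(0)=(\zeta_i-\zeta_{i-1})\,e^{-\Rz H+D\rho_{i-1}}=(\zeta_i-\zeta_{i-1})\big(1-\pfl(u_{i-1})\big).
\]
Summing these identities proves \eqref{eq:linear}.

\emph{Step 4: the range of limits.} Divide the ranks into consecutive intervals of length at most $\eta$ on which $r$ is constant, and take them as types. Choose $\kappa_i=r_iN^{-i}$ with $N\ge1$. The limit of $\Cc(\beta^\star)$ given by \eqref{eq:linear} is continuous in $N$. For $N=1$ it equals $\pfl(0)\bar r=\Cmax$. As $N\to\infty$ it tends to $\sum_im_ir_i\pfl(u_{i-1})$, which tends to $\Cfl$ as $\eta\to0$.
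\end{proof}

\subsection{Proof of the Lorenz curve law}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} Take the effort costs $\eps r_i(\beta_0-b)$. By Theorems \ref{thm:high}$(i)$ and \ref{thm:linear}, their cost of anarchy tends to $\Cmax/\Csh=1/\Lambda$ as $\eps\to0$.

\emph{First upper bound.} Every profile satisfies $1-Z\ge(1-\iota)e^{-\Rz Z}$, so $Z\le z+o(1)$ as $\iota\to0$. By \eqref{eq:noeffort} and Lemma \ref{lem:lower},
\[
\CoA\le\frac{z\bar r}{\Csh}=\frac{z}{a_+\Lambda}.
\]
Comparing power series gives $\Rz z=-\log(1-z)>z/(1-z/2)$. Hence $z<2H<2a_+$.

\emph{Second upper bound.} The idea is that a type which the planner protects cheaply can also avoid, on its own, the part of the epidemic that exceeds herd immunity. Let $\beta$ be any profile of finite cost, with final size $Z\ge H$, and set $\eta_i:=\Ck_i(\beta_i,\beta)/r_i>0$. We claim that, against every equilibrium $\beta^\star$,
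\begin{equation}\label{eq:claim}
\min_{b\in\Bc}\Ck_i(b,\beta^\star)\le r_i\big(a_++A_1\eta_i^{1/3}\big),\qquad A_1:=\frac{2+2\gamma\ell}{H}+\sqrt2\,\Rz .
\end{equation}
If $\eta_i>1/2$, this follows from \eqref{eq:noeffort}. Otherwise, under $\beta$ we have $x_i\ge1-\eta_i\ge1/2$. Since $I\le1$,
\[
\int_0^Z\beta_i\,\drm\rho=-\gamma\log x_i(\infty)\le2\gamma\eta_i,\qquad
\int_0^Zc_i(\beta_i)\,\drm\rho\le\gamma\int_0^\infty c_i(\beta_i)\,\drm t\le2\gamma\eta_ir_i .
\]
By Jensen's inequality, the constant rate $b_i:=Z^{-1}\int_0^Z\beta_i\,\drm\rho$ satisfies
\[
b_i\le2\gamma\eta_i/H,\qquad c_i(b_i)\le2\gamma\eta_ir_i/H .
\]
Now consider the epidemic generated by $\beta^\star$, and let $\tilde\rho$ be its first stage $\rho\ge H$ at which $J\le\delta$. Let the individual use $b_i$ on the stages $[H,\tilde\rho)$, and $\beta_0$ otherwise. By \eqref{eq:time}, the effort lasts at most $\ell/\delta$. By Lemma \ref{lem:epi}$(a)$, the total infection hazard is at most $\Rz H+b_i/\gamma+\Rz\sqrt{2\delta}$. The cost is therefore at most
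\[
r_i\Big(a_++\frac{2\eta_i}H+\Rz\sqrt{2\delta}+\frac{2\gamma\ell\eta_i}{H\delta}\Big),
\]
and the choice $\delta=\eta_i^{2/3}$ proves \eqref{eq:claim}.

Let $\eta:=\Cc(\beta)/\bar r$, which is the average of the $\eta_i$ with weights $m_ir_i/\bar r$. By \eqref{eq:claim} and concavity,
\[
\frac{\Cc(\beta^\star)}{\Cc(\beta)}\le\frac{a_++A_1\eta^{1/3}}{\eta}.
\]
The right-hand side decreases with $\eta$, and $\eta\ge a_+\Lambda-r_{\max}\iota/\bar r$ by Lemma \ref{lem:lower}. Taking the supremum over $\beta$ and letting $\iota\to0$ gives the bound, with $A=A_1a_+^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
$(i)$ If $r$ is constant, then $\Lambda=H/a_+$, so $\CoA\le z/H<2$.

For optimality, fix $\gamma,\alpha,\bmin$ and let $\beta_0\downarrow\gamma$. Then $H\to0$, and $z/H\to2$ because $\Rz=1+z/2+O(z^2)$. Take one type, with $r_1=1$ and $c_1(b)=\kappa(\beta_0-b)$, where $\kappa:=\Rz H^2$. For $\iota\le\kappa/2$, every profile satisfies $J\le W(0)\le\kappa$. Thus $vI\le\kappa$, and by Lemma \ref{lem:BR} the profile without effort is an equilibrium. Its final size exceeds $z$, hence so does its cost.

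Since $z>H$, the planner can wait without effort until stage $H$, then impose $\bmin$ for a time $\tau:=(2/\mu)\log(1/H)$, and then stop all effort. By Lemma \ref{lem:epi}$(c)$, $R$ increases by $O(H^2)$ during this lockdown, and $J=O(H^4)$ at its end. By Lemma \ref{lem:epi}$(a)$, $Z=H+O(H^2)$. The effort costs at most $\kappa\beta_0\tau$. Hence $\Copt\le H+O(H^2\log(1/H))$ uniformly in $\iota\le\kappa/2$, and $\CoA\to2$.

$(ii)$ The number $\Csh$ is the minimum of $\int_0^1r\pi$ over functions with $a_-\le\pi\le a_+$ and $\int_0^1\pi=H$. So $\Lambda$ is smallest for $\bmin=0$. In that case $\theta=H/a_+$, and
\[
\frac1\Lambda=\frac1{L(\theta)}\le1+K\,\frac{1-\theta}{\theta}=1+K\omega(\Rz-1),\qquad \omega(s):=\frac{1-e^{-s}}s-e^{-s}.
\]
Equality holds if $r=1$ below $\theta$ and $r=K$ above. By \eqref{eq:main}, the supremum is at least $1+\omega^\star K$.

Conversely, if $\omega(\Rz-1)\le\omega^\star/2$, then $\CoA\le2/\Lambda\le2+\omega^\star K$. As $\omega$ tends to zero at $0$ and at $\infty$, the remaining values of $\Rz$ lie in a compact subset of $(1,\infty)$. There $A$ is bounded, and $\CoA\le\Lambda^{-1}+A\Lambda^{-2/3}\le\omega^\star K+O(K^{2/3})$. The maximum of $\omega$ is attained at the positive root $s\approx1.793$ of $e^s=1+s+s^2$.
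\end{proof}

\section{Conclusion and closing remarks}\label{sec:conclusion}

In the contact rate game with an infinite horizon and a small seed, selfish behavior less than doubles the societal cost as long as infection is equally costly for all. With unequal risks, the worst loss is set by one point of the Lorenz curve, and it is unbounded when complete isolation is possible. A model with identical individuals can therefore understate the cost of anarchy by any factor. At high stakes, the least vulnerable protect themselves too much, and this is why restrictions cannot remove the part $\Cfl-\Csh$ of the loss.

These are statements about a model, and they are not a recommendation for COVID-19. Immunity is permanent here and no vaccine arrives, so herd immunity is unavoidable and delay has no value. Mixing is homogeneous, and the behavior of infectious individuals plays no role. The cost of infection does not rise with prevalence. This last assumption matters, because Lemma \ref{lem:lower} shows that any profile with cost close to $\Csh$ has a peak of $E+I$ of at least about $(\Cfl-\Csh)/r_{\max}$. Under a tight hospital constraint, the planner too would pay nearly $\Cfl$ or more.

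Several questions remain. For moderate inequality, we locate $\overline{\CoA}(r)$ only within the factor $z/a_+$. For nonlinear effort costs, we bracket the high stakes limit of the equilibrium cost but do not identify it. Theorem \ref{thm:policy}$(i)$ does not cover restrictions from which immune individuals are exempt, since these reward infection and can act like insurance. Finally, with heterogeneous mixing the herd immunity threshold depends on who is infected, and the Lorenz curve should then be replaced by a quantity that combines vulnerability and activity.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{ACWW} D. Acemoglu, V. Chernozhukov, I. Werning, and M. D. Whinston. Optimal targeted lockdowns in a multigroup SIR model. \emph{Amer. Econ. Rev.: Insights}, 3, 2021.

\bibitem{AB} C. D. Aliprantis and K. C. Border. \emph{Infinite Dimensional Analysis}. Springer, third edition, 2006.

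\bibitem{ACDL} A. Aurell, R. Carmona, G. Dayan{\i}kl{\i}, and M. Lauri\`ere. Optimal incentives to mitigate epidemics: a Stackelberg mean field game approach. \emph{SIAM J. Control Optim.}, 60, 2022.

\bibitem{BDPV} P.-A. Bliman, M. Duprez, Y. Privat, and N. Vauchelet. Optimal immunity control and final size minimization by social distancing for the SIR epidemic model. \emph{J. Optim. Theory Appl.}, 189, 2021.

\bibitem{BGU} L. Bremaud, O. Giraud, and D. Ullmo. Mean field game approach to non-pharmaceutical interventions in a social structure model of epidemics. arXiv:2404.08758, 2024.

\bibitem{BKST} L. Brotherhood, P. Kircher, C. Santos, and M. Tertilt. An economic model of the Covid-19 epidemic: the importance of testing and age-specific policies. Working paper, 2020.

\bibitem{BCHBH} P. N. Brown, B. Collins, C. Hill, G. Barboza, and L. Hines. Individual altruism cannot overcome congestion effects in a global pandemic game. arXiv:2103.14538, 2021.

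\bibitem{BK} J. Bulow and P. Klemperer. The generalized war of attrition. \emph{Amer. Econ. Rev.}, 89, 1999.

\bibitem{CP} M. Chikina and W. Pegden. Modeling strict age-targeted mitigation strategies for COVID-19. \emph{PLoS ONE}, 15, 2020.

\bibitem{Cho} S. Cho. Mean-field game analysis of SIR model with social distancing. arXiv:2005.06758, 2020.

\bibitem{EHT} R. Elie, E. Hubert, and G. Turinici. Contact rate epidemic control of COVID-19: an equilibrium view. \emph{Math. Model. Nat. Phenom.}, 15, 2020. arXiv:2004.08221.

\bibitem{FJS} M. Farboodi, G. Jarosch, and R. Shimer. Internal and external effects of social distancing in a pandemic. \emph{J. Econ. Theory}, 196, 2021.

\bibitem{Gans} J. S. Gans. The economic consequences of $\hat R=1$: towards a workable behavioural epidemiological model of pandemics. NBER Working Paper 27632, 2020.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.

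\bibitem{KM} W. O. Kermack and A. G. McKendrick. A contribution to the mathematical theory of epidemics. \emph{Proc. R. Soc. Lond. A}, 115, 1927.

\bibitem{KG} W. Kim and C.-M. Ghim. Welfare-optimal epidemic control can increase the private burden of distancing. arXiv:2612.25181, 2026.

\bibitem{KLP} I. Kordonis, A.-R. Lagos, and G. P. Papavassilopoulos. Dynamic games of social distancing during an epidemic: analysis of asymmetric solutions. arXiv:2105.12431, 2021.

\bibitem{KP} E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. In \emph{Proc. STACS}, 1999.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.

\bibitem{Makris} M. Makris. Covid and social distancing with a heterogenous population. University of Kent Discussion Paper KDPE 2002, 2020.

\bibitem{Myerson} R. B. Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6, 1981.

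\bibitem{NFOL} M. M. Nguyen, A. S. Freedman, S. A. Ozbay, and S. A. Levin. Fundamental bound on epidemic overshoot in the SIR model. \emph{J. R. Soc. Interface}, 20, 2023.

\bibitem{Rachel} \L. Rachel. An analytical model of Covid-19 lockdowns. Centre for Macroeconomics Discussion Paper, 2020.

\bibitem{Reluga} T. C. Reluga. Game theory of social distancing in response to an epidemic. \emph{PLoS Comput. Biol.}, 6, 2010.

\bibitem{SMYT} S. K. Schnyder, J. J. Molina, R. Yamamoto, and M. S. Turner. Understanding Nash epidemics. \emph{Proc. Natl. Acad. Sci. USA}, 122, 2025.

\bibitem{Toxvaerd} F. Toxvaerd. Equilibrium social distancing. Cambridge Working Papers in Economics, 2020.

\bibitem{ZK} Y. Zhang and S. Kapoor. Equilibrium and selfish behavior in network contagion. arXiv:2503.00078, 2025.

\end{thebibliography}}

\end{document}
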